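# A SHORT PROOF OF FINITE TERMINATION FOR AN ITERATIVE ALGORITHM SOLVING COUPLED SYLVESTER-TRANSPOSE MATRIX EQUATIONS OVER BISYMMETRIC OR SKEW-ANTI-SYMMETRIC MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract** Yan and Ma showed that, in exact arithmetic, a modified conjugate gradient algorithm solves three coupled $m\times m$ Sylvester-transpose equations within $3m^2+1$ steps, provided that a bisymmetric solution exists and the initial matrices are bisymmetric. This paper gives a short, self-contained proof of their theorem, which covers the skew-anti-symmetric case at the same time. The residuals and the rescaled search directions, listed alternately, satisfy a single recurrence $z_{i+1}=z_{i-1}+Tz_i/\|z_i\|^2$ with $T$ skew-adjoint. One identity then gives all the orthogonality relations, and a second excludes breakdown for consistent equations. The least norm property for special initial matrices follows from the Pythagorean theorem. No result on conjugate gradients or Krylov subspaces is used.

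**Keywords** Coupled Sylvester-transpose matrix equations, Bisymmetric matrix, Skew-anti-symmetric matrix, Craig's method, Finite termination.

**MSC(2010)** 65F10, 15A24.

## 1. Introduction

Linear matrix equations arise in the analysis and design of control systems [4], and their solutions are often required to have a prescribed symmetry. Many iterations that preserve such a symmetry have been studied. Huang, Yin and Guo [11] treated skew-symmetric solutions of

$$AXB=C, \tag{1.1}$$

and Dehghan and Hajarian [5] treated generalized bisymmetric solutions of coupled Sylvester equations. Cai and Chen [1] allowed general linear operators, with a constraint defined by a self-adjoint involution. In [14], Xie, Huang and Ma computed reflexive and anti-reflexive solutions of

$$AXB+CY^TD=S_1,\qquad EX^TF+GYH=S_2. \tag{1.2}$$

Yan and Ma [15] considered the system

$$\begin{cases}A_1X^TB_1+C_1YD_1+E_1ZF_1=G_1,\\ A_2XB_2+C_2Y^TD_2+E_2ZF_2=G_2,\\ A_3XB_3+C_3YD_3+E_3Z^TF_3=G_3,\end{cases} \tag{1.3}$$

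with data $A_i,C_i,E_i\in\mathbb R^{m\times n}$, $B_i,D_i,F_i\in\mathbb R^{n\times m}$, $G_i\in\mathbb R^{m\times m}$ and unknowns $X,Y,Z\in\mathbb R^{n\times n}$. Their main result [15, Theorem 2.1] concerns a modified conjugate gradient (MCG) algorithm in exact arithmetic. If (1.3) has a bisymmetric solution, the algorithm finds one within $3m^2+1$ steps from any bisymmetric initial triple. Their proof uses a simultaneous induction for two families of orthogonality relations, and a further induction to exclude breakdown.

In operator form, the MCG algorithm is Craig's method [3], so the theorem can also be deduced from the theory of conjugate gradients. This moves the work into that theory, where it is usually done in one of two ways. The first proves orthogonality of the residuals and conjugacy of the directions by a simultaneous induction; see [10, Section 5] and [13, Lecture 38]. The second constructs a process by minimization or orthogonalization in Krylov subspaces, and then derives its coefficients to identify it with the given algorithm; see [2, 7, 12]. Since no rank condition is imposed on (1.3), either argument must also cover singular operators.

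In this paper, we show that one rescaling turns the whole algorithm into the recurrence

$$z_{i+1}=z_{i-1}+T\frac{z_i}{\|z_i\|^2},\qquad T^*=-T. \tag{1.4}$$

Both scalar parameters of the algorithm are absorbed in the map $z\mapsto z/\|z\|^2$. There is one sequence to study and one induction, whose step is the identity (2.5) below. There is no second process to construct and no coefficient to identify. Breakdown is excluded by the identity (2.7), whatever the rank.

Several ingredients are classical. Hestenes and Stiefel [10] expressed the rescaled direction as a sum of residuals divided by their squared norms. The passage from a rectangular operator to a $2\times2$ block operator underlies the bidiagonalization of Golub and Kahan [8], which Paige [12] connected with Craig's method. After normalization, (1.4) is the Lanczos recurrence for a skew-symmetric operator, whose relation to Craig's method for skew-symmetric systems is studied in [6, 9]. These are the closest earlier works known to us. Our contribution is to read (1.4) directly from the algorithm and to obtain the theorem from it. We claim a simpler proof, not a new convergence property.

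We use the following notation. Matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}(B^TA)$ and the Frobenius norm. For tuples, the inner products of the components are added. The adjoint and the range of a linear map $L$ are $L^*$ and $\mathcal R(L)$, and $\delta_{ij}$ is the Kronecker symbol. The matrix $S=[e_n,\dots,e_1]$ is the reversal matrix of order $n$, so $S^T=S$ and $S^2=I$. Arithmetic is exact throughout.

**Definition 1.1.** For $\varepsilon\in\{1,-1\}$, let
$$\mathbb S_\varepsilon=\{X\in\mathbb R^{n\times n}: X^T=X=\varepsilon SXS\}.$$
The elements of $\mathbb S_1$ are called *bisymmetric*, and those of $\mathbb S_{-1}$ *skew-anti-symmetric*.

**Definition 1.2.** The *inversion* of a nonzero vector $z$ in a real inner product space is $\widehat z=z/\|z\|^2$. Thus $\langle z,\widehat z\rangle=1$.

Section 2 recalls the algorithm and proves the main theorem. Section 3 treats the least norm solution. Section 4 contains two exact examples, and Section 5 concludes the paper.

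## 2. The iterative algorithm for Eq.(1.3) and its finite termination

Fix $\varepsilon\in\{1,-1\}$, and put $\mathbb V=\mathbb S_\varepsilon^3$ and $\mathbb W=(\mathbb R^{m\times m})^3$. Let $L:\mathbb V\to\mathbb W$ send $U=(X,Y,Z)$ to the triple of left-hand sides of (1.3). With $G=(G_1,G_2,G_3)$, the problem is to find $U\in\mathbb V$ such that $LU=G$. We first compute the adjoint of $L$.

**Lemma 2.1.** *Let $\Pi(M)=\frac14\big(M+M^T+\varepsilon S(M+M^T)S\big)$ for $M\in\mathbb R^{n\times n}$. For $H=(H_1,H_2,H_3)\in\mathbb W$,*

$$L^*H=\begin{pmatrix}\Pi(B_1H_1^TA_1+A_2^TH_2B_2^T+A_3^TH_3B_3^T)\\ \Pi(C_1^TH_1D_1^T+D_2H_2^TC_2+C_3^TH_3D_3^T)\\ \Pi(E_1^TH_1F_1^T+E_2^TH_2F_2^T+F_3H_3^TE_3)\end{pmatrix}. \tag{2.1}$$

**Proof.** The map $\Pi$ is self-adjoint, takes values in $\mathbb S_\varepsilon$, and fixes each element of $\mathbb S_\varepsilon$. Hence the right-hand side of (2.1) lies in $\mathbb V$, and for $X\in\mathbb S_\varepsilon$,

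$$\langle AXB,H_i\rangle=\langle X,\Pi(A^TH_iB^T)\rangle,\qquad \langle AX^TB,H_i\rangle=\langle X,\Pi(BH_i^TA)\rangle.$$

Apply these identities to the nine terms of $\langle LU,H\rangle$. $\square$

**Algorithm 2.1.** (MCG method of [15], in operator form)

**Step 1** Choose $U_1\in\mathbb V$. Put $R_1=G-LU_1$, $P_1=L^*R_1$ and $k=1$.

**Step 2** Stop if $R_k=0$ or $P_k=0$. Otherwise put

$$U_{k+1}=U_k+\frac{\|R_k\|^2}{\|P_k\|^2}P_k. \tag{2.2}$$

**Step 3** Put

$$R_{k+1}=G-LU_{k+1},\qquad P_{k+1}=L^*R_{k+1}+\frac{\|R_{k+1}\|^2}{\|R_k\|^2}P_k. \tag{2.3}$$

**Step 4** Increase $k$ by one and go to Step 2.

**Remark 2.1.** By (2.1), this is exactly Algorithm 2.1 of [15] when $\varepsilon=1$, and Algorithm 2.2 of [15] when $\varepsilon=-1$. Every $P_k$ lies in $\mathcal R(L^*)\subseteq\mathbb V$, so every $U_k$ lies in $\mathbb V$.

All the orthogonality that we need comes from the next lemma.

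**Lemma 2.2.** *Let $T$ be a linear operator on a Euclidean space with $T^*=-T$. Suppose that $z_0=0$, that $z_1,\dots,z_N$ are nonzero, and that*

$$z_{i+1}=z_{i-1}+T\widehat z_i\qquad(1\le i\le N). \tag{2.4}$$

*Then $z_1,\dots,z_{N+1}$ are pairwise orthogonal.*

**Proof.** Assume inductively that $z_1,\dots,z_i$ are pairwise orthogonal, where $1\le i\le N$. Both $z_{i-1}$ and $T\widehat z_i$ are orthogonal to $z_i$, and therefore so is $z_{i+1}$. For $1\le j<i$, use $T^*=-T$ and $T\widehat z_j=z_{j+1}-z_{j-1}$ to get

$$\langle z_{i+1},\widehat z_j\rangle=\langle z_{i-1},\widehat z_j\rangle-\langle\widehat z_i,\,z_{j+1}-z_{j-1}\rangle=\delta_{i-1,j}-\delta_{i,j+1}=0. \tag{2.5}$$

Hence $z_1,\dots,z_{i+1}$ are pairwise orthogonal. $\square$

**Theorem 2.1.** *Suppose that (1.3) has a solution in $\mathbb V$. For every $U_1\in\mathbb V$, Algorithm 2.1 stops at a solution $U_K\in\mathbb V$, and*

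$$K\le\operatorname{rank}L+1\le3m^2+1.$$

**Proof.** Let $k$ be any index that the algorithm reaches with $R_k\ne0$. Then $R_1,\dots,R_k$ and $P_1,\dots,P_{k-1}$ are nonzero. Put

$$Q_0=0,\qquad Q_j=P_j/\|R_j\|^2\quad(1\le j\le k).$$

For $j<k$, (2.2) reads $U_{j+1}=U_j+\widehat Q_j$. So Steps 1 and 3 give

$$Q_j=Q_{j-1}+L^*\widehat R_j\quad(1\le j\le k),\qquad R_{j+1}=R_j-L\widehat Q_j\quad(1\le j<k). \tag{2.6}$$

Regard $\mathbb V$ and $\mathbb W$ as subspaces of their orthogonal direct sum, on which $T(U,H)=(L^*H,-LU)$ is skew-adjoint. Then (2.6) is the recurrence (2.4) for the sequence

$$(z_0,z_1,\dots,z_{2k})=(Q_0,R_1,Q_1,R_2,\dots,R_k,Q_k).$$

By Lemma 2.2 with $N=2k-1$, these vectors are pairwise orthogonal.

Let $U\in\mathbb V$ be a solution, so that $L(U-U_1)=R_1$. Summing the first relation in (2.6) gives $Q_k=L^*(\widehat R_1+\dots+\widehat R_k)$, and hence

$$\langle Q_k,\,U-U_1\rangle=\langle\widehat R_1+\dots+\widehat R_k,\,R_1\rangle=1. \tag{2.7}$$

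Thus $Q_k\ne0$, and the algorithm does not stop at $k$. Moreover, $Q_1,\dots,Q_k$ are nonzero orthogonal vectors in $\mathcal R(L^*)$, so $k\le\operatorname{rank}L$.

The algorithm therefore continues until $R_K=0$, and this happens for some $K\le\operatorname{rank}L+1$. Finally, $\operatorname{rank}L\le\dim\mathbb W=3m^2$. $\square$

This proves [15, Theorem 2.1] and its skew-anti-symmetric counterpart. The following remarks are not needed for the proof.

**Remark 2.2.** The orthogonality above did not use consistency. If (1.3) has no solution in $\mathbb V$, the residuals are nonzero and pairwise orthogonal, so the algorithm stops with $P_K=0$ for some $K\le3m^2$. The triple $H=\widehat R_1+\dots+\widehat R_K$ then satisfies

$$L^*H=Q_K=0,\qquad \langle H,G\rangle=\langle H,R_1\rangle=1,$$

and so certifies inconsistency. The distinction between the two ways of stopping is known; see [12] and [15, Remark 2.3]. Forsgren and Odland [7] give a related certificate for symmetric systems.

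**Remark 2.3.** As long as the $z_i$ are nonzero, the substitution $w_i=z_i/\|z_i\|$, $\gamma_i=\|z_{i-1}\|\,\|z_i\|$, with $w_0=0$, turns (2.4) into

$$\gamma_{i+1}w_{i+1}=Tw_i+\gamma_iw_{i-1}.$$

This is the skew-symmetric Lanczos recurrence [6, 9], so Lemma 2.2 is its orthogonality property in another scaling. The advantage of the scaling (2.4) is that its odd terms can be the residuals themselves, while its even terms telescope to give (2.7).

## 3. The least norm solution

When (1.3) has several solutions in $\mathbb V$, the initial triple determines which one is returned. For $\varepsilon=1$, the initial matrices (3.20)–(3.22) of [15] are the three components of $4L^*H$, as (2.1) shows. (The matrices $H_i$ there must have order $m$ for the products to be defined.) The next theorem therefore contains [15, Theorem 3.1]. Its proof is the standard orthogonality argument, applied directly in $\mathbb V$.

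**Theorem 3.1.** *Suppose that (1.3) has a solution in $\mathbb V$, and let $U_1\in\mathcal R(L^*)$, for instance $U_1=0$. Then the output $U_K$ of Algorithm 2.1 is the unique solution of least Frobenius norm in $\mathbb V$.*

**Proof.** By (2.2) and Remark 2.1, $U_K=L^*H$ for some $H\in\mathbb W$. Every solution $U\in\mathbb V$ satisfies $\langle U-U_K,U_K\rangle=\langle LU-LU_K,H\rangle=0$. Hence

$$\|U\|^2=\|U_K\|^2+\|U-U_K\|^2,$$

which exceeds $\|U_K\|^2$ unless $U=U_K$. $\square$

**Remark 3.1.** The condition on $U_1$ is also necessary. The proof shows that the least norm solution lies in $\mathcal R(L^*)$, and $U_K-U_1\in\mathcal R(L^*)$ for every initial triple.

## 4. Numerical examples

The two examples below are computed exactly and can be checked by hand. Take $m=1$, $n=2$, $a=(1,0)$ and a real parameter $t$, and let

$$A_1=C_2=a,\qquad A_2=C_3=2a,\qquad E_3=ta,\qquad A_3=C_1=E_1=E_2=0.$$

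Let $B_i=D_i=F_i=a^T$ for all $i$, $G=(1,0,0)$ and $U_1=0$. Then (1.3) becomes

$$x_{11}=1,\qquad 2x_{11}+y_{11}=0,\qquad 2y_{11}+tz_{11}=0. \tag{4.1}$$

With $J=\operatorname{diag}(1,\varepsilon)$, formula (2.1) gives

$$L^*H=\tfrac12\big((H_1+2H_2)J,\ (H_2+2H_3)J,\ tH_3J\big).$$

**Example 4.1.** For $t=1$ and either value of $\varepsilon$, the iterates are as follows.

| $k$ | $U_k$ | $R_k$ | $Q_k$ |
|---|---|---|---|
| 1 | $(0,0,0)$ | $(1,0,0)$ | $(J/2,0,0)$ |
| 2 | $(J,0,0)$ | $(0,-2,0)$ | $(0,-J/4,0)$ |
| 3 | $(J,-2J,0)$ | $(0,0,4)$ | $(0,0,J/8)$ |
| 4 | $(J,-2J,4J)$ | $(0,0,0)$ | not defined |

Here $K=4=3m^2+1$, so the bound of Theorem 2.1 is attained. For $\varepsilon=1$, the equations leave the off-diagonal entries free. They vanish in $U_4$, as Theorem 3.1 requires.

**Example 4.2.** For $t=0$, the computation is unchanged up to $R_3$, but $Q_3=0$. Remark 2.2 gives $H=(1,-\frac12,\frac14)$. Adding the equations (4.1) with these weights yields $0=1$, which confirms that there is no solution.

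## 5. Conclusions

We have given a short proof of the theorem of Yan and Ma. If (1.3) is consistent over bisymmetric or over skew-anti-symmetric matrices, then in exact arithmetic the MCG algorithm, started in the same class, reaches a solution at an index at most $\operatorname{rank}L+1\le3m^2+1$. This solution has least norm in the class exactly when the initial triple lies in $\mathcal R(L^*)$. The termination proof consists of the rescaling (2.6) and the two identities (2.5) and (2.7). The form of (1.3) enters only through Lemma 2.1 and the value of $\dim\mathbb W$, so the same argument applies to Craig's method for any consistent linear equation between finite-dimensional real inner product spaces.
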